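# On the Convergence of the Last Iterate of AdaGrad: The Smoothness Threshold Is $d-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaGrad is normally run with one stepsize per coordinate, and its last iterate is the one that is kept. In the non-convex setting, its known guarantees mostly concern a best or random iterate, a single global stepsize, or a modified update. We study the last iterate of the unmodified algorithm on coercive functions of $d$ variables, and find that its behavior depends on the number $k$ of derivatives of the objective. If $k>\max(2,d-1)$, the loss converges almost surely to a critical value, for a class of noises that includes all bounded additive i.i.d. ones. If $2\le k<d-1$, a random sign added to one coordinate of the gradient can make the loss oscillate forever while the iterates stay bounded. We also show that the gradients can fail to converge to zero on a coercive $C^\infty$ function of three variables, even for the generalized stepsizes of Li and Orabona (2019). This disproves their almost sure convergence theorem for coordinate-wise stepsizes.

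## 1 INTRODUCTION

A basic requirement on a stochastic optimization method is that a single run eventually settles down. For Stochastic Gradient Descent (SGD) on a smooth function $f$ bounded from below, this is guaranteed by deterministic stepsizes with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Almost surely, the loss $f(x_t)$ then converges and $\nabla f(x_t)\to0$ (Bertsekas and Tsitsiklis, 2000).

AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) falls outside this theory. Given stochastic gradients $g_t\in\mathbb R^d$, it sets $S_{t,j}=\beta+\sum_{i\le t}g_{i,j}^2$ and
$$
x_{t+1,j}=x_{t,j}-\eta_{t,j}\,g_{t,j},\qquad
\eta_{t,j}=\frac{\alpha}{S_{t,j}^{1/2+\epsilon}}\quad\text{or}\quad
\eta_{t,j}=\frac{\alpha}{S_{t-1,j}^{1/2+\epsilon}},\tag{1}
$$
where $\alpha,\beta>0$. The algorithm used in practice is the first version with $\epsilon=0$. Li and Orabona (2019) analyzed the second, delayed version. They took $\epsilon>0$ to make the squared steps summable, and their Theorem 2 states that the gradients then converge to zero almost surely. All our results hold for both versions.

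We address two questions. 1) When does the loss of the last iterate converge for the original exponent $\epsilon=0$? 2) Must the gradient of the last iterate converge to zero? Our contributions are the following.

- In Section 5, we prove that for $\epsilon=0$ the loss converges almost surely to a critical value on coercive $C^k$ functions with $k>\max(2,d-1)$. This includes a range of $k$ in which Sard's theorem fails.
- In Section 6.1, we answer the second question negatively for every $\epsilon\in[0,\frac12]$, on a coercive $C^\infty$ function. Hence Theorem 2 of Li and Orabona (2019) is false.
- In Section 6.2, we prove our main result: the threshold $d-1$ is sharp. For every $2\le k<d-1$, the loss of AdaGrad can oscillate forever on a coercive $C^k$ function with additive i.i.d. noise. So *no fixed number of derivatives guarantees convergence in all dimensions*. A Lipschitz Hessian is already insufficient in dimension five.

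Section 2 reviews earlier work, Section 3 gives the assumptions, and Section 4 isolates the properties of (1) behind these results.

## 2 RELATED WORK

Non-convex rates for coordinate-wise AdaGrad are known under weak assumptions (Défossez et al., 2022; Wang et al., 2023; Hong and Lin, 2024). They bound an average or a minimum of the gradient norms, so they leave room for infinitely many bad iterates. The iterates converge in the deterministic smooth convex case (Traoré and Pauwels, 2021). Recent negative results for convex problems show that the last iterate has no uniform rate (Ou and Wang, 2026), and that it can diverge under generalized smoothness with large stepsizes (Besançon and Le, 2026).

The closest positive result is that of Jin, Wang and Wang (2024). They prove almost sure convergence for the *global* AdaGrad stepsize with $\epsilon=0$, assuming coercivity, non-flatness at infinity and a weak Sard condition. Gadat and Gavra (2022) treat modified adaptive methods with vanishing noise. For SGD with stepsizes that are not square summable, the usual route also goes through Sard's theorem and requires $d$ derivatives (Benaïm, 1999; Mertikopoulos et al., 2020; Jin et al., 2025). We show that for AdaGrad a requirement growing with the dimension is unavoidable, and we locate it.

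Our proofs use several classical ideas. The upper bound relies on the quantitative Sard theory of Yomdin (1983). The first counterexample uses a spiral valley, as in Palis and de Melo (1982), and its conclusion resembles the example of Powell (1973) for coordinate descent. The second folds a rocking ratchet (Magnasco, 1993) along a generalized Koch curve (Assouad, 1983). In the limit this gives a function that is not constant on an arc of critical points, as in Whitney (1935).

## 3 PROBLEM SET-UP

**Notation.** Norms are Euclidean, and $\mathbb E_t$ is the expectation given the past before $g_t$ is drawn. We write $\zeta_t=g_t-\nabla f(x_t)$ and $\Delta_t=x_{t+1}-x_t$. For real $k$, a function is $C^k$ if its derivatives of order $p=\lceil k\rceil-1$ are locally Hölder with exponent $k-p$. The letters $c,C$ denote positive constants that may change from line to line.

**Setting and Assumptions.** We minimize $f:\mathbb R^d\to\mathbb R$, bounded from below. The first four assumptions are those of Li and Orabona (2019).

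- **(H1)** $\nabla f$ is $M$-Lipschitz.
- **(H2)** $f$ is $L$-Lipschitz.
- **(H3)** $\mathbb E_t[\zeta_t]=0$.
- **(H4)** $\|\zeta_t\|\le\bar\sigma$.

The next one rules out failures that take place at infinity.

- **(H5)** As $\|x\|\to\infty$, we have $f(x)\to\infty$ and $\liminf\|\nabla f(x)\|>0$.

The last one excludes bursts of noise in a coordinate that has been almost silent.

- **(H6)** There are $\theta>0$ and predictable $\sigma_{t,j}\le\bar\sigma$ such that $|\zeta_{t,j}|\le\sigma_{t,j}$ and, almost surely, $\sigma_{t,j}^2/S_{t-1,j}=O(t^{-1/2-2\theta})$.

(H6) holds when every coordinate is either noiseless or has conditional variance bounded from below. Indeed, in the second case $\liminf_t S_{t,j}/t>0$ by the martingale law of large numbers. In particular, (H6) holds for every bounded additive i.i.d. noise.

## 4 LARGE STEPS AND UNEQUAL STEPSIZES

Assume (H1)–(H4), and let $\bar\eta_{t,j}$ be the delayed stepsize in (1). It is predictable, and $c\,\bar\eta_{t,j}\le\bar\eta_{t+1,j}\le\eta_{t,j}\le\bar\eta_{t,j}$. We write
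$$
f(x_{t+1})-f(x_t)=-D_t+X_t+B_t+R_t,\tag{2}
$$
where
$$
D_t=\sum_j\eta_{t,j}\,\partial_jf(x_t)^2,\quad
X_t=-\sum_j\bar\eta_{t,j}\,\partial_jf(x_t)\zeta_{t,j},\quad
B_t=\sum_j(\bar\eta_{t,j}-\eta_{t,j})\,\partial_jf(x_t)\zeta_{t,j},
$$
and $R_t\le\frac M2\|\Delta_t\|^2$ is the Taylor remainder. We have $\mathbb E_tX_t=0$, and $\sum_t|B_t|\le C$ by telescoping.

For $\epsilon>0$, the sum $\sum_t\|\Delta_t\|^2$ is bounded, so $f(x_t)$ converges by the supermartingale convergence theorem. For $\epsilon=0$, comparison with an integral gives only
$$
\sum_{t\le T}\|\Delta_t\|^2\le C\ln(T+1),\qquad \sum_{t\ge1}\|\Delta_t\|^{2+\nu}<\infty\quad(\nu>0).\tag{3}
$$
So the noise may add a constant amount to the loss each time $t$ doubles. The question is whether the objective can store it. We will use the following standard bound, proved in the Appendix.

**Lemma 1.** *Assume (H1)–(H4) and $\epsilon=0$. For every $\delta>0$ there is $K$, uniform over bounded sets of starting points, such that with probability at least $1-\delta$ we have $\sum_{i\le t}D_i\le K\ln^2(t+1)$ for all $t$.*

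Since $\eta_{i,j}\ge\alpha S_{t,j}^{-1/2}\ge c/\sqrt t$ for $i\le t$, on this event
$$
\sum_{i\le t}\|\nabla f(x_i)\|^2\le C\sqrt t\,\ln^2(t+1),\qquad
S_{t,j}\le C\ln^4(t+1)\ \text{ for every noiseless } j.\tag{4}
$$
Thus a noiseless coordinate keeps a stepsize of at least $c/\ln^2(t+1)$, while a persistently noisy one has a stepsize of order $1/\sqrt t$.

Unequal stepsizes are also where the proof of Theorem 2 of Li and Orabona (2019) breaks down. That proof needs $\partial_jf(x_t)^2$ to change by $O(\eta_{t,j})$ in one step, but smoothness gives only $O(\max_i\eta_{t,i})$. Their result for the global stepsize and their $\liminf$ rate are not affected.

## 5 ALMOST SURE CONVERGENCE ABOVE THE THRESHOLD

**Theorem 1.** *Assume (H1)–(H6), let $\epsilon=0$, and let $f$ be $C^k$ with $k>\max(2,d-1)$. Then $f(x_t)$ converges almost surely to a critical value of $f$. Moreover, $\nabla f(x_t)\to0$ almost surely on the event that $\liminf_tS_{t,j}/t>0$ for all $j$.*

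The noise can raise the loss appreciably only where the gradient is small and the Hessian is not. Such points lie near hypersurfaces, which explains why the threshold is $d-1$ rather than $d$. The proof uses two lemmas, established in the Appendix.

**Lemma 2.** *Assume (H1)–(H4), (H6) and $\epsilon=0$. Almost surely, for all large $T$ and all $T\le s<t\le2T$,*
$$
f(x_t)-f(x_s)\le T^{-1/5}+\sum_{i=s}^{t-1}\left(R_i-\tfrac12D_i\right).
$$

**Lemma 3.** *Let $f$ be $C^k$ with $k>\max(2,d-1)$, and let $Q$ be compact. There is $\kappa>0$ such that, for all small $r$, the values of $f$ on*
$$
\{x\in Q:\ \|\nabla f(x)\|\le r^{k-1},\ \|\nabla^2f(x)\|\ge r^\kappa\}
$$
*are covered by at most $Cr^{-d}$ intervals of total length at most $r^\kappa$.*

*Proof of Theorem 1.* Fix an integer $V$, and put $Q=\{f\le V\}$ and $\tilde f=\min(f,V)$. We argue on one sample path, so constants may be random.

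We need two bounds on $R_i$. If $S_{t,j}$ stays bounded, then $\sum_t\Delta_{t,j}^2<\infty$. Otherwise $\eta_{t,j}\to0$, and we use $\Delta_{t,j}^2\le2\eta_{t,j}^2(\partial_jf(x_t)^2+\sigma_{t,j}^2)$ and (H6). Hence there is a summable sequence $e_i\ge0$ such that, for large $i$,
$$
R_i\le e_i+\tfrac14D_i+Ci^{-1/2-2\theta}.\tag{5}
$$
The Hessian is locally Hölder. By (3), we can therefore enlarge $e_i$, keeping it summable, so that
$$
R_i\le e_i+\|\nabla^2f(x_i)\|\,\|\Delta_i\|^2\qquad\text{whenever }x_i\in Q.\tag{6}
$$

Let $r=T^{-\kappa_0}$, with $\kappa_0>0$ so small that $r^{k-1}\ge T^{-\theta/2}$ and $r^{-d}\le T^{1/10}$. Let $\mathcal I$ consist of the intervals of Lemma 3 together with $[V,\infty)$.

Suppose that $T\le i\le2T$ and $f(x_i)$ lies in none of these intervals. Then either $\|\nabla f(x_i)\|>T^{-\theta/2}$, in which case $D_i\ge cT^{-1/2-\theta}$, or $\|\nabla^2f(x_i)\|<r^\kappa$. By (5) or (6) respectively, for large $T$,
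$$
R_i-\tfrac12D_i\le e_i+r^\kappa\|\Delta_i\|^2.\tag{7}
$$
For every other $i\in[T,2T]$, (5) bounds the left side by $e_i+T^{-1/5}$.

Given $T\le s<t\le 2T$, follow the iterates from time $s$. Whenever the loss enters an interval $I\in\mathcal I$, skip to the last time before $t$ at which it lies in $I$, and resume with the step taken at that time. Each interval is used at most once, so the skips raise $\tilde f$ by at most $r^\kappa$ in total.

There remain at most $Cr^{-d}$ disjoint stretches of time. In each of them, (7) holds at all steps except possibly the first. Applying Lemma 2 to each stretch, and then (3), we get
$$
\tilde f(x_t)-\tilde f(x_s)\le Cr^\kappa\ln T+CT^{-1/10}+\sum_{i=s}^{t-1}e_i .
$$
Summing over dyadic $T$ shows that $\sup_{t\ge s}\big(\tilde f(x_t)-\tilde f(x_s)\big)\to0$. So $\tilde f(x_t)$ converges for every $V$, and $f(x_t)$ has a limit in $(-\infty,\infty]$.

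By (4), the gradients tend to zero along a subsequence, and this subsequence is bounded by (H5). Hence the limit is a critical value.

Finally, suppose that all $S_{t,j}$ grow linearly, so that $\|\Delta_t\|\le C/\sqrt t$. If $\|\nabla f(x_T)\|\ge2\gamma>0$, the gradient norm stays above $\gamma$ for $c\gamma\sqrt T$ steps. By Lemma 2 and (5), the loss then falls by at least $c\gamma^3-o(1)$. Since the loss converges, this happens for only finitely many $T$. ∎

## 6 FAILURE OF CONVERGENCE

Both counterexamples use the noise
$$
\zeta_t=\sqrt\beta\,\xi_t\,(1,0,\dots,0),\qquad \xi_t\ \text{independent and uniform on }\{-1,1\}.\tag{8}
$$
It satisfies (H3), (H4) and (H6), and it amounts to sampling one of two losses that differ by a linear term.

We may assume $\alpha=\beta=1$, so that all stepsizes are at most 1. The general case follows by replacing $f(x)$ with $\lambda\sqrt\beta f(x/\lambda)$, where $\lambda=\alpha\beta^{-\epsilon}$, which multiplies the iterates by $\lambda$.

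Write $x=(u,y)\in\mathbb R\times\mathbb R^m$ with $m=d-1$, and let $v_t=\partial_uf(x_t)$. Denote by $S_t^u$ and $\eta^u_t$ the accumulator and stepsize of $u$, and by $P_t$ the diagonal matrix of stepsizes of $y$. Fix a smooth convex function $\psi$ that equals $u^2/2$ on $[-10,10]$ and is affine near $\pm\infty$.

The variable $y$ will follow a *track*. This is a bounded, smooth, injective, unit-speed curve $Y:[0,\infty)\to\mathbb R^m$, divided into *laps* indexed by $n\ge n_1$, with $n_1$ large. Let $\rho(y)$ be the distance from $y$ to the track. In a thin *tube* around the track, the nearest point $Y(s(y))$ is unique, and $\nabla s$ equals $Y'(s)$ times a factor in $[\frac34,\frac32]$. On the tube we use the potential
$$
W(y)=h(s(y))+A(s(y))\,\rho(y)^2,\qquad 0<A\le\tfrac12.\tag{9}
$$
Let $E=\nabla_yf-\nabla W$ be the force due to the coupling with $u$. Then
$$
\nabla_yf=2A\,(y-Y(s))+F,\qquad F=(h'+A'\rho^2)\nabla s+E .
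$$

The next two lemmas are proved in the Appendix.

**Lemma 4.** *Suppose that $y_t$ is in the tube and $pI\preceq P_t\preceq I$.*

*(a) $\rho(y_{t+1})\le(1-2Ap)\rho(y_t)+\|F\|$.*

*(b) $\|\nabla_yf(x_t)\|\ge|\langle F,Y'\rangle|$.*

*(c) If the step takes place along a straight piece parallel to a coordinate axis, then $s(y_{t+1})-s(y_t)=-p'\langle F,Y'\rangle$ for some $p'\in[p,1]$. In this case, only the normal component of $F$ counts in (a).*

**Lemma 5.** *Suppose that $|v_t|\le3$ for all $t$. For every $\delta>0$ there is $K=K(\delta)$ such that the following hold with probability at least $1-\delta$.*

*(a) $\big|S^u_t-t-\sum_{i\le t}v_i^2\big|\le K\sqrt{t\ln(t+1)}$ for all $t$.*

*(b) Whenever $\lambda>0$ and $v_i\ge\lambda$ for all $t_0\le i\le t$,*
$$
u_{t+1}-u_{t_0}\le-\frac\lambda2\sum_{i=t_0}^t\eta_i^u+\frac{K\eta_{t_0}^u\ln(t+1)}{\lambda}.
$$
*The same holds with $(u,v)$ replaced by $(-u,-v)$.*

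In particular, $t/2\le S_t^u\le17t$ for large $t$.

Every lap starts with a *timer*. This is a piece of length 3 inside a straight axis-parallel part of the track, on which $E=0$ and $A$ is constant. A fixed cutoff function lowers the small slope $-h'$ to a value $1/\Theta$ on its middle third. By Lemma 4(c), $y$ crosses the timer irreversibly, in between $\Theta/2$ and $4\Theta/p$ steps. The crossing multiplies $\rho$ by at most $(1-2Ap)^{\Theta/2}$.

### 6.1 The Gradients Need Not Converge to Zero

We begin with the simpler construction. The variable $y$ makes rare, quick trips through a region where $\partial_uf$ is large, and $u$ has no time to react.

**Theorem 2.** *Let $\alpha,\beta>0$ and $\epsilon\in[0,\frac12]$. There is a $C^\infty$ function $f:\mathbb R^3\to\mathbb R$ satisfying (H1), (H2) and (H5) with the following property. For every $\delta>0$ there is a nonempty open set of starting points from which, under the noise (8) and with probability at least $1-\delta$, the iterates (1) are bounded and*
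$$\limsup_{t\to\infty}\|\nabla f(x_t)\|>0.$$

*Proof.* Let $Z$ be the boundary of $[-10,10]^2$ with smoothly rounded corners. Lap $n$ starts on the bottom side and goes once around $(1+2^{-n})Z$. Along its last corner, the factor decreases to $1+2^{-n-1}$ with a fixed smooth profile. The tube has radius $c2^{-n}$.

Put $\omega_n=2^{-n^2}$. On lap $n$ take $A=\omega_n$ and $h'=-\omega_n^4$, both passing monotonically to their next values along the last corner. The timer has $\Theta=T_n$, to be chosen very large. Normalize $h(\infty)=0$.

On the tube of lap $n$, each derivative of $W$ is $O(\omega_n)$, uniformly in $T_n$. Cutting off at scale $2^{-n}$ therefore extends $W$ to a $C^\infty$ function on the plane. We modify it far from the track so that it equals $\|y\|$ near infinity.

Let $0\le\varphi\le1$ be a smooth bump supported near the midpoint of the top side of $Z$, and equal to 1 in a neighborhood of that point. Let $\chi$ be a smooth compactly supported function equal to 1 on $[-10,10]$. Define
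$$
f(u,y)=\psi(u)+\chi(u)\,u\,\varphi(y)+W(y).
$$
This function satisfies (H1), (H2) and (H5). If $|u_1|<1$, then $u_{t+1}=(1-\eta_t^u)u_t-\eta_t^u(\varphi(y_t)+\xi_t)$. Hence $|u_t|\le2$ and $|v_t|\le3$ for all $t$.

We work on the event of Lemma 5. We start $y$ close to the beginning of a late lap $n_0\ge K$, and choose each $T_n$ so that the estimates below hold for all $K\le n$. We claim that every lap is completed, and that after the timer of lap $n$,
$$
\rho(y_t)\le\omega_n^2,\qquad|u_t|\le\omega_n^5\qquad\text{for the rest of the lap.}\tag{10}
$$

As long as (10) has held, we have $\langle\nabla W,Y'\rangle\le h'/2$ and $\|E\|=\|u\nabla\varphi\|\le\|\nabla W\|/100$. If $P_t\succeq I/2$, it follows that
$$W(y_{t+1})\le W(y_t)-\tfrac14\|\nabla_yf(x_t)\|^2.$$
Since $W\ge0$ on the tube and $W(y_1)$ is small, induction shows that the accumulators of $y$ stay below 2. So $P_t\succeq I/2$ throughout.

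For large $T_n$, the timer brings $\rho$ below $\omega_n^2$. Lemma 4(a) keeps it there, because $\|F\|\le C\omega_n^4\le\omega_{n+1}\omega_n^2$. By Lemma 4(b) and the bound on the accumulators, the rest of the lap takes at most $C\omega_{n+1}^{-8}$ steps.

It remains to control $u$. For large $T_n$, the earlier laps end before time $\sqrt{T_n}$, and the timer ends between $T_n/2$ and $CT_n$. From time $\sqrt{T_n}$ to the end of the timer, we have $v_t=u_t$, $\eta^u_t\le CT_n^{-1/4}$ and $\sum\eta_t^u\ge c\ln T_n$.

Apply Lemma 5(b) with $\lambda=\omega_n^5/4$. Single steps of $u$ are much smaller than $\lambda$, so $|u_t|$ first falls below $\lambda$ and then stays below $2\lambda$ until the timer ends. The rest of the lap moves $u$ by at most $C\omega_{n+1}^{-8}T_n^{-1/2}\le\lambda$. This proves the claim.

In every lap some iterate has $\varphi(y_t)=1$, and there $\partial_uf(x_t)\ge1-\omega_n^5$. ∎

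### 6.2 The Loss Need Not Converge Below the Threshold

**Theorem 3.** *Let $\alpha,\beta>0$, $\epsilon=0$ and $2\le k<d-1$. There are $\gamma_0>0$ and a $C^k$ function $f:\mathbb R^d\to\mathbb R$ satisfying (H1), (H2) and (H5) with the following property. For every $\delta>0$ there is a nonempty open set of starting points from which, under the noise (8) and with probability at least $1-\delta$, the iterates (1) are bounded and*
$$
\limsup_{t\to\infty} f(x_t)-\liminf_{t\to\infty} f(x_t)\ge\gamma_0,\qquad\limsup_{t\to\infty}\|\nabla f(x_t)\|\ge\gamma_0 .
$$

**Remark.** Between times $T$ and $2T$, the noisy coordinate makes about $\sqrt T$ swings, each with energy about $1/\sqrt T$. We use each swing to lift $y$ over one tooth of a ratchet, so the total lift is a constant. The noiseless coordinates can keep up because of their large stepsizes. A $C^k$ tooth of width $r$ can have height $r^k$, so we need about $r^{-k}$ teeth. They fit in a bounded part of $\mathbb R^{d-1}$ when $k<d-1$.

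We need a curve along which to place the teeth, and a count of the swings. Both lemmas are proved in the Appendix. From now on, $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$.

**Lemma 6.** *Let $m\ge3$ and $k<m$. There are integers $b,N\ge60$ with $q=\log_bN\in(k,m)$, and self-avoiding paths $\Gamma^i$ from $0$ to $e_2$ made of $N^i$ edges of the lattice $b^{-i}\mathbb Z^m$, with the following properties.*

*(a) $\Gamma^i$ lies in the slab $0\le y_2\le1$, and its first and last edges point along $e_2$. For $i\ge1$, it consists of $N^{i-1}$ blocks of $N$ consecutive edges, and each block has edges parallel to every axis.*

*Extend $\Gamma^i$ by the segments $[-10e_2,0]$ and $[e_2,10e_2]$. Let $\tau\in[0,1]$ denote the fraction of $\Gamma^i$ traveled, so that $\tau=0$ and $\tau=1$ on these two segments. For an integer $J\ge1$, put*
$$\ell_n=b^{-n},\qquad r_n=\ell_n^J,\qquad z_n=\tfrac12\ell_n(1,\dots,1),$$
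*and let $\Lambda_n$ be the extended path $\Gamma^{Jn}$ translated by $z_n$.*

*(b) $\operatorname{dist}(\Lambda_n,\Lambda_{n'})\ge\ell_n/4$ for $n<n'$.*

*(c) $|\tau(y)-\tau(y')|\le C(\|y-y'\|+r_n)^q$ for $y\in\Lambda_n$, $y'\in\Lambda_{n'}$ and $n\le n'$.*

**Lemma 7.** *There is an absolute constant $p_0>0$ with the following property. Let $T$ be a perfect square, $w_T=0$ and $w_{t+1}=w_t-t^{-1/2}(w_t+\xi_t)$. With probability $1-O(T^{-1/3})$, at least $p_0T$ times $t\in[T,2T]$ satisfy*
$$w_t\ge2T^{-1/4}\qquad\text{and}\qquad w_{t+\sqrt T}\le-2T^{-1/4}.$$

*Proof of Theorem 3.* We have $m\ge3$. Increasing $k$ if necessary, assume $m-\frac12<k<m$. Apply Lemma 6 with $J\ge\max\big(4(m+1),\,3/(q-k)\big)$. Let $\kappa$ be the reciprocal of a large integer, fixed in Step 5, and set
$$
T_n=\kappa^{-2}r_n^{-2q},\qquad a_n=T_n^{-1/4},\qquad\gamma_n=\frac{\kappa a_n}{r_n},\qquad\mu_n=r_n^{q-1}\ell_n^m .
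$$
Then $\gamma_na_n=\kappa^2r_n^{q-1}$ and $\gamma_n\le r_n^{1/4}\le\ell_n^{m+1}$.

**Step 1: the track.** Round the corners of $\Lambda_n$ within distance $r_n/10$ of its vertices. Use scaled copies of one smooth turn whose tangent is a non-negative combination of the two edge directions. We call the part coming from $\Gamma^{Jn}$ the *ratchet*.

Fix a simple arc in the $(e_2,e_3)$-plane that closes the segment $[-10e_2,10e_2]$ into a smooth loop, staying at distance at least 2 from $[0,e_2]$. Join $\Lambda_n$ to $\Lambda_{n+1}$ by this arc translated by $\lambda z_n$, where $\lambda$ decreases smoothly from 1 to $1/b$ along the arc.

Lap $n$ starts at $z_n-8e_2$. The $n$th turn of the track is at distance at least $c\ell_n$ from the later turns running beside it. This follows from Lemma 6(b) and, on the arcs, from comparing the coordinates $y_1$. So we can take a tube of radius $cr_n$ around lap $n$.

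**Step 2: the function.** On lap $n$, let $A=r_n^{k-2}$. Let $h$ be the sum of the following three terms, where $H>0$ is a small constant.

- *The slope.* This term has derivative $-\mu_n$, except in the timer, where $\Theta=\ell_nT_n$. It vanishes at $s=\infty$. The lap has length $O(r_n^{1-q})$, so this term is $O(\ell_n^m)$ on it.
- *The lifts.* In each block of the ratchet, choose an edge parallel to $e_1$. On its middle third, raise $h$ by $HNr_n^q$ using a scaled smooth step. The lifts of one lap add up to $H$.
- *The cliff.* On the part $4\le y_2\le5$ of $\Lambda_n$, lower $h$ by $H$ using a smooth step in $y_2$ that does not depend on $n$.

Along the arc, $A$ and the slope pass monotonically to their next values. We take $H$ so small that the lifts have slope at most $\gamma_na_n/2$ and the cliff has slope at most $1/20$. This choice does not depend on $n$.

Let $\chi_n$ be a cutoff equal to 1 within distance $\ell_n/100$ of the $n$th ratchet, supported within distance $\ell_n/20$ of it, and satisfying $\|\nabla^i\chi_n\|\le C\ell_n^{-i}$. Define
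$$
\varphi(y)=\sum_{n\ge n_1}\gamma_n\,(y_1-z_{n,1})\,\chi_n(y),\qquad f(u,y)=\psi\big(u-\varphi(y)\big)+W(y).
$$
The terms of $\varphi$ have disjoint supports, and each meets the tube only in its own lap. Since $\gamma_n\le\ell_n^{m+1}$, the series converges in $C^m$, and $|\varphi|\le1$.

**Step 3: $W$ has a $C^k$ extension.** We use Whitney's extension theorem (Stein, 1970, Chapter VI). It states that a bounded family of polynomials $\Pi_y$ of degree at most $m-1$, indexed by a compact set and satisfying
$$\|\nabla^i(\Pi_y-\Pi_{y'})(y)\|\le C\|y-y'\|^{k-i}\qquad(0\le i\le m-1),$$
is the family of Taylor polynomials of a $C^k$ function on $\mathbb R^m$.

The condition only has to be checked locally. Near the cliff we may therefore subtract the fixed smooth step. Then scaling gives
$$\|\nabla^iW\|\le Cr_n^{k-i}\qquad(1\le i\le m)$$
on the tube of lap $n$. Moreover, for nearby points $y,y'$ in the tubes of laps $n\le n'$,
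$$
|W(y)-W(y')|\le C(\|y-y'\|+r_n)^k .
$$
To check this, consider the terms of $W$ in turn.

- The term $A\rho^2$ is $O(r_n^k)$.
- The lifts contribute $H\tau+O(r_n^q)$, and Lemma 6(c) applies.
- Between different turns, the slope term changes by $O(\ell_n^m)$ over a distance of at least $c\ell_n$. Within one turn, it changes by at most $C\mu_n\big(r_n^{1-q}|\tau-\tau'|+\|y-y'\|+r_n\big)$, and Lemma 6(c) applies again.

These bounds give Whitney's condition when $\|y-y'\|\ge cr_n$. For closer pairs, it follows from Taylor's theorem after halving the radius of the tube. The condition passes to the closure of the tube, so the extension exists. We modify it far from the track to equal $\|y\|$ near infinity. Then $f$ is $C^k$ and satisfies (H1), (H2) and (H5).

**Step 4: the iterates stay on the track.** Start with $|u_1|<1$ and with $y$ close to the beginning of a late lap $n_0$. As before, $|u_t|\le2$ for all $t$. Hence $v_t=u_t-\varphi(y_t)$, $|v_t|\le3$ and $E=-v_t\nabla\varphi$.

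We work on the events of Lemmas 1 and 5, and of Lemma 7 for all $T_n$ with $n\ge n_0$. For large $K$ and $n_0$, their intersection has probability at least $1-\delta$.

We prove by induction that lap $n$ ends by time $4T_n$. We drop the index $n$ and consider only times $t\le4T$. By (4),
$$
P_t\succeq pI\ \text{ with }p=c/n^2,\qquad\sum_{t\le4T}\|\nabla_yf(x_t)\|^2\le Cn^4.\tag{11}
$$
Powers of $n$ are negligible compared with $1/\ell=b^n$. We claim that, after the timer,
$$
\rho(y_t)\le r\ell\ \text{ for the rest of the lap},\qquad|v_t|\le2a/\ell\ \text{ until the cliff}.\tag{12}
$$

The lap starts by time $4T_{n-1}\le T/4$, so its timer ends by time $T/2$. By then $\rho\le r\ell$. During the last $\ell T/4$ steps of the timer, we have $v_t=u_t$, $\eta_t^u\le C(\ell T)^{-1/2}$ and $\sum\eta_t^u\ge c\ell\sqrt T$.

Apply Lemma 5(b) with $\lambda=a/\ell$. Its error term and the single steps of $u$ are $o(\lambda)$, while $\lambda\sum\eta^u_t\to\infty$. So $|v_t|$ falls below $\lambda$ during these steps, and then stays below $2\lambda$ until the timer ends.

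Suppose that (12) has held so far. Off the cliff,
$$
\|F\|\le Cr^{q-1}/\ell\le2Ap\,r\ell,
$$
because $r^{q-k}\le\ell^3$. On the cliff, $F$ is tangent to a straight axis-parallel piece. Hence Lemma 4 preserves the bound on $\rho$. Off the cliff, the steps of $y$ are $O(r^{k-1})=o(r)$.

To preserve the bound on $v$, consider a time interval before the cliff on which $v_t\ge\lambda$. The track meets the hyperplanes $y_1-z_{n,1}\in(\mathbb Z+\frac12)r$ only at midpoints of edges parallel to $e_1$. Near these midpoints,
$$\partial f/\partial y_1\le|h'|-\gamma v_t<0.$$
So $y$ cannot cross such a hyperplane downward during the interval, and $\varphi(y_t)$ decreases by at most $2\gamma r=o(\lambda)$. By Lemma 5(b), $u_t$ increases by at most $o(\lambda)$. The interval begins with $v_t\le\lambda+o(\lambda)$, so $v_t\le2\lambda$ throughout it. The case $v_t\le-\lambda$ is symmetric. This proves (12).

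**Step 5: the lap is completed.** Outside the timer and the ratchet, we have $\langle F,Y'\rangle\le-c\mu$. Indeed, the term $A'\rho^2=O(r^k)$ and the tangential force $O(r^q/\ell)$ due to $\nabla\chi_n$ are both $o(\mu)$. By Lemma 4(c), the straight parts there are crossed irreversibly. Also, (11) gives
$$
\#\{t\le4T:\ \|\nabla_yf(x_t)\|\ge c\mu\}\le Cn^4\mu^{-2}\le Cn^4r^2\ell^{-2m}\,T=o(T).\tag{13}
$$
So $y$ spends only $o(T)$ steps outside the timer and the ratchet, and it enters the ratchet before time $T$. It suffices to show that it leaves by time $3T$. Suppose instead that it is in the ratchet throughout $[T,3T]$.

Call *gates* the two ends of the ratchet and the midpoints of its edges orthogonal to $e_1$. There are at most $2r^{-q}=2\kappa\sqrt T$ of them. In the ratchet we have $E=-\gamma v_te_1$, so $\langle F,Y'\rangle=-\mu$ near a gate. Hence gates are never crossed backward.

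Between consecutive gates, the track has length at most $3Nr$ and contains at most one straight run parallel to $e_1$. So there is a sign $\varsigma$ with $\varsigma Y_1'\ge0$ on that section. The lifts have slope at most $\gamma a/2$, and $Y_1'=\varsigma$ on them. By Lemma 4(b), on that section
$$
\varsigma v_t\ge a\quad\Longrightarrow\quad\|\nabla_yf(x_t)\|\ge\mu/2.\tag{14}
$$

Next we compare $v_t$ with the process $w_t$ of Lemma 7. By (4) and Lemma 5(a), $\eta_t^u=t^{-1/2}+o(T^{-3/4})$ on $[T,3T]$. Let $\bar\varphi_t$ be the value of $\varphi$ at the last gate crossed, and put $d_t=u_t-w_t-\bar\varphi_t$. Then
$$
d_{t+1}=(1-t^{-1/2})\,d_t+t^{-1/2}\big(\varphi(y_t)-\bar\varphi_t\big)-(\bar\varphi_{t+1}-\bar\varphi_t)+o(T^{-3/4}).
$$
Both $|\varphi(y_t)-\bar\varphi_t|$ and each jump of $\bar\varphi_t$ are at most $4N\gamma r=4N\kappa a$. Taking absolute values and summing gives
$$\sum_{T\le t<3T} t^{-1/2}|d_t|\le(C_0\kappa+o(1))\,a\sqrt T,$$
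where $C_0$ depends only on $N$. Since $v_t-w_t=d_t+\bar\varphi_t-\varphi(y_t)$, we get, with $C_1$ depending only on $N$,
$$
\#\{t\in[T,3T):\ |v_t-w_t|>a\}\le(C_1\kappa+o(1))\,T.\tag{15}
$$

Each of the $p_0T$ times $t$ given by Lemma 7 falls into one of three cases.

1. We have $|v-w|>a$ at time $t$ or $t+\sqrt T$. By (15), there are at most $(2C_1\kappa+o(1))T$ such times.
2. A gate is crossed between $t$ and $t+\sqrt T$. There are at most $2\kappa T$ such times.
3. We have $v_t\ge a$ and $v_{t+\sqrt T}\le-a$, and $y$ lies between the same two gates at both times. Then (14) applies at one of them. By (13), there are $o(T)$ such times.

Fix $\kappa$ with $(2C_1+2)\kappa<p_0/2$. For large $n_0$ we obtain a contradiction, and the induction is complete.

Thus every lap is completed. By (12), the loss is $o(1)$ at the end of each timer and $H+o(1)$ at the end of each ratchet. Steps on the cliff have length at most $1/10$, so in every lap some iterate lands in its middle third. There $\|\nabla f\|\ge cH$. ∎

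## 7 DISCUSSION AND FUTURE WORK

For bounded additive i.i.d. noise and $d\ge4$, Theorems 1 and 3 show that $d-1$ is the exact smoothness threshold for the convergence of the loss of AdaGrad. They also clarify the role of the parameter $\epsilon$ of Li and Orabona (2019). Any $\epsilon>0$ lowers the requirement to a Lipschitz gradient in every dimension. By Theorem 2, however, no $\epsilon\in[0,\frac12]$ guarantees that the last iterate becomes stationary.

The counterexamples are worst-case constructions. They use noiseless coordinates and chosen starting regions, and we make no claim about how often this behavior occurs in practice.

Two questions remain open. We have not decided the endpoint $k=d-1$, nor the case $k=2$ in dimension at most two. Also, our proof of Theorem 1 uses (H6), and the threshold may be higher when the noise can arrive in bursts.

## A Appendix

### A.1 Proofs of Sections 4 and 5

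*Proof of Lemma 1.* Summing (2) and using (3), we get $\mathbb E\sum_{t\le T}D_t\le C\ln(T+1)$. At $T=2^{2^i}$, Markov's inequality shows that the sum exceeds $K\ln^2T$ with probability at most $C2^{-i}/K$. Take a union bound over $i$. Between consecutive such times, $\ln^2T$ changes by a factor of 4, so the bound extends to all $t$ with a larger $K$. ∎

*Proof of Lemma 2.* The quantity $m_t=\sum_j\bar\eta_{t,j}|\partial_jf(x_t)|\sigma_{t,j}$ is predictable, and $|X_t|\le m_t$. By Hoeffding's lemma, $\exp\sum_i(\lambda X_i-\lambda^2m_i^2/2)$ is a supermartingale. Take $\lambda=T^{1/4}$. For fixed $s,t$, with probability at least $1-T^{-4}$,
$$
\sum_{i=s}^{t-1}X_i\le\frac{T^{1/4}}2\sum_{i=s}^{t-1}m_i^2+4T^{-1/4}\ln T .
$$
By the Borel–Cantelli lemma, this holds almost surely for all large $T$ and all $T\le s<t\le2T$.

By (H6), $\bar\eta_{i,j}\sigma_{i,j}=O(T^{-1/4-\theta})$ in this range. The Cauchy–Schwarz inequality gives
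$$m_i^2\le CD_i\sum_j\bar\eta_{i,j}\sigma_{i,j}^2=O(T^{-1/4-\theta})D_i.$$
So the first term on the right is eventually at most $\frac12\sum_i D_i$. Finally,
$$
\sum_{i=T}^{2T}|B_i|\le CT^{-1/4}\sum_j\sum_{i=T}^{2T}\Big(1-\frac{\bar\eta_{i+1,j}}{\bar\eta_{i,j}}\Big)\le CT^{-1/4}\ln T .
$$
Inserting these bounds in (2) proves the lemma. ∎

*Proof of Lemma 3.* We use the following result (Yomdin, 1983; Yomdin and Comte, 2004). If $P$ is a polynomial of degree at most $p$ on a ball of radius $r$ in $\mathbb R^d$, then its values on $\{\|\nabla P\|\le\gamma\}$ are covered by $C(d,p)$ intervals of length $\gamma r$.

On a cube of side $r$, the Taylor polynomial approximates $f$ within $Cr^k$ and $\nabla f$ within $Cr^{k-1}$. So the values of $f$ at the points of the cube with $\|\nabla f\|\le r^{k-1}$ are covered by $C$ intervals of length $Cr^k$.

It remains to count the cubes that meet the set in the lemma, which we call $G$. Put $\lambda=r^\kappa$ and $\nu=\min(k-2,1)$, with $\kappa<\nu$. Group the cubes of side $r$ into large cubes of side $R$, of order $c\lambda^{1/\nu}$.

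If a large cube meets $G$, then some $\partial_i\partial_jf$ has constant sign and absolute value at least $\lambda/(2d)$ on it. If a small cube meets $G$, then $|\partial_jf|\le Cr$ at its center. Hence each column of the large cube in direction $i$ contains at most $C/\lambda$ small cubes that meet $G$. Their total number is at most
$$
CR^{-d}(R/r)^{d-1}\lambda^{-1}\le C\lambda^{-1-1/\nu}r^{1-d}.
$$
The intervals have total length at most $C\lambda^{-1-1/\nu}r^{k-d+1}$. This is at most $\lambda$ for small $r$, provided that $\kappa(2+1/\nu)<k-d+1$. ∎

### A.2 Proofs of Section 6

*Proof of Lemma 4.* With $s=s(y_t)$, we have
$$y_{t+1}-Y(s)=(I-2AP_t)(y_t-Y(s))-P_tF,$$
which gives (a). Part (b) holds because $y_t-Y(s)$ is orthogonal to $Y'(s)$. On an axis-parallel piece, the diagonal matrix $P_t$ preserves both the tangent line and its orthogonal complement, which gives (c). ∎

*Proof of Lemma 5.* We have $S_t^u=1+t+\sum_{i\le t}v_i^2+2\sum_{i\le t}v_i\xi_i$. Azuma's inequality and a union bound give (a). They also give
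$$\Big|\sum_{i=t_0}^{t'}\xi_i\Big|\le\sqrt{2K(t'-t_0+1)\ln(t'+1)}\qquad\text{for all }t_0\le t'.$$
So for $t'\le t$, the partial sums $\sum_{i=t_0}^{t'}(-\xi_i-\lambda/2)$ are at most $K\ln(t+1)/\lambda$. The stepsizes are non-increasing, so summation by parts yields
$$
\sum_{i=t_0}^t\eta_i^u(-\xi_i-\lambda/2)\le K\eta_{t_0}^u\ln(t+1)/\lambda .
$$
Since $u_{i+1}-u_i\le-\eta_i^u(\lambda+\xi_i)$, part (b) follows. ∎

*Proof of Lemma 6.* Let $b$ be a large multiple of 60. We first build a *generator*, a lattice path in $\mathbb Z^m$ from $0$ to $be_2$. It follows the axis, except in the slices $y_2=b/3,\dots,2b/3-1$, which it treats in pairs. In the first slice of a pair, it runs through a Hamiltonian path of the grid $\{0,\dots,b/10\}^{m-1}$ that starts on the axis. In the second, it runs through the same path backward.

The generator is self-avoiding and uses every coordinate direction. Its number of edges satisfies $c_mb^m\le N<b^m$, so $q\in(k,m)$ for large $b$.

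Let $\Gamma^0=[0,e_2]$. Obtain $\Gamma^{i+1}$ by replacing each edge of $\Gamma^i$ with a scaled, lattice-isometric copy of the generator. The copy leaves its edge only inside a box around the middle third, of half-width one tenth of the edge. The boxes of distinct lattice edges are disjoint and meet no other edge, so self-avoidance is preserved.

All descendants of an edge of length $\ell$ stay within sup-distance $\frac{\ell}{10}(1+b^{-1}+\cdots)\le\ell/9$ of it. By induction, they also stay in the slab spanned by that edge. This gives (a).

For (b), note that an edge has $m-1$ constant coordinates. Since $m\ge3$, any two edges have a constant coordinate in common. Hence every edge of $\ell_n\mathbb Z^m$ is at sup-distance at least $\ell_n/2$ from every edge of $z_n+\ell_n\mathbb Z^m$. The path $\Lambda_n$ lies within $\ell_n/9$ of the edges of the second lattice. The path $\Lambda_{n'}$ lies within $\ell_n/9+\ell_n/(2b)$ of the edges of the first. Since $\frac12-\frac29-\frac1{120}>\frac14$, part (b) follows.

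For (c), we may assume $|\tau(y)-\tau(y')|>2r_n^q$. Let $i\le Jn$ be the least index with $|\tau(y)-\tau(y')|>2N^{-i}$. The points $y-z_n$ and $y'-z_{n'}$ descend from edges of the extended path $\Gamma^i$ that have no common vertex. So they are at distance at least $\frac79b^{-i}$. By (b), this distance is at most $C\|y-y'\|$. Therefore
$$|\tau(y)-\tau(y')|\le2Nb^{-iq}\le C\|y-y'\|^q.\qquad∎$$

*Proof of Lemma 7.* For $t\in[3T/2,2T]$, the vector $T^{1/4}(w_t,w_{t+\sqrt T})$ is a linear function of the signs, with coefficients $O(T^{-1/4})$. Discarding the signs before time $t-T^{2/3}$ changes it by $o(1)$, uniformly.

The covariance matrix of the truncated vector has eigenvalues in a fixed interval $[c,C]$. Indeed, both $w_t$ and the contribution of the next $\sqrt T$ signs to $w_{t+\sqrt T}$ have variance of order $T^{-1/2}$.

By the Lindeberg central limit theorem, for large $T$ the truncated vector lies in $[3,\infty)\times(-\infty,-3]$ with probability at least $4p_0$, for an absolute constant $p_0>0$. These events are independent for times more than $2T^{2/3}$ apart. So the number that occur has mean at least $2p_0T$ and variance $O(T^{5/3})$. Chebyshev's inequality completes the proof. ∎
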